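\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{When First-Order Perturbation Theory Is an Inequality:\\
Principal Angles, Exact Constants and the PIP Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Pairwise Inner Product (PIP) loss of a spectral embedding depends on the principal
angles between a clean subspace and its noisy version. Yin (2018) computed these angles to
first order in the noise, obtained a sum $F$ of inverse squared spectral gaps, and used it
as an upper bound at every noise level. We ask whether it is one, with its constant as
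written. For complex Gaussian noise it is: the expected sum of squared sines is at most $F$
for every square matrix, every dimensionality and every noise level, with no gap condition.
The constant $1$ is optimal, and all higher-order corrections vanish. For real Gaussian
noise the inequality is false, but the expectation is at most $F+O(\log^2(2+F))$, and for
real symmetric noise the best multiplicative constant lies between $1.24$ and $1.35$. The
proofs use a supermartingale along Dyson Brownian motion that reduces $n$ dimensions to
two. We deduce a bias-variance bound for the PIP loss that involves no linearization, and
show that the expected squared loss is convex in the dimensionality when the exponent is
zero.
\end{abstract}

\section{Introduction}
Many vector embeddings are obtained by factorizing a matrix $\tilde M=M+Z$, where $M$ is a
signal and $Z$ is estimation noise. The noise rotates the leading singular subspaces, and
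any theory of embedding dimensionality has to say by how much. \citet{yin2018} measured the
quality of an embedding by the PIP loss and expressed this loss through principal angles
\citep[see also][]{yinshen2018}. He found the classical $\sin\Theta$ theorem too loose for
word data, because it treats every spectral gap as if it were the smallest one. His
Theorem~4 replaces it with
\begin{equation}\label{eq:yin}
\E\|\sin\Theta\|\le\sigma\sqrt{\sum_{i\le k<j}(\lambda_i-\lambda_j)^{-2}}.
\end{equation}
Here $\lambda_i$ are the singular values of $M$, $\sigma^2$ is the variance of a noise
entry, and $\Theta$ lists the angles between the leading $k$-dimensional subspaces of $M$
and $\tilde M$.

The derivation of \eqref{eq:yin} discards the terms of second and higher order, so it
describes the limit $\sigma\to0$. Yet the formula is applied where the gap
$\lambda_k-\lambda_{k+1}$ is far smaller than the operator norm of the noise. In that range
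nothing in the derivation controls the discarded terms. The constant also matters, because
the dimensionality is chosen by balancing this quantity numerically against a bias. We
therefore take \eqref{eq:yin} literally and answer three questions.
\begin{enumerate}
\item \emph{Is the first-order value an upper bound at every noise level?} For complex
Gaussian noise it is, even for the second moment (Theorem~\ref{thm:complex}). As
$\sigma\to0$, the second moment and its first-order value differ by an exponentially small
amount (Theorem~\ref{thm:lower}).
\item \emph{Does the same hold for real noise?} It does not (Corollary~\ref{cor:false}).
However, the excess is bounded by a small explicit factor, and the leading constant is
again $1$ when the sum is large (Theorem~\ref{thm:real}).
\item \emph{What follows for embeddings?} We obtain a bias-variance bound valid for all
spectra, and a single ``sweet dimensionality'' at exponent zero
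(Theorem~\ref{thm:pip} and Corollary~\ref{cor:convex}).
\end{enumerate}

Section~\ref{sec:background} reviews earlier bounds. Section~\ref{sec:main} proves the
inequalities for principal angles. Section~\ref{sec:pip} applies them to embeddings and
shows that two hypotheses cannot be dropped. The lemmas are proved in the appendix.

\subsection{Definitions and Notations}
Signal and noise are $n\times n$ matrices, either real ($\beta=1$) or complex ($\beta=2$).
Complex Gaussian variables are circularly symmetric. We write $\|\cdot\|$ for the Euclidean
and Frobenius norms, $\|\cdot\|_2$ for the operator norm, and $U_{1:k}$ for the first $k$
columns of $U$. The vector $\mathbf 1_k$ has $k$ ones followed by $n-k$ zeros. A tilde
marks a quantity computed from $\tilde M=M+Z$.
\begin{itemize}
\item Hermitian Model. The signal is $M=U\diag(\lambda)U^*$, with signed eigenvalues
$\lambda_1\ge\dots\ge\lambda_n$. The noise is Hermitian, with independent centered Gaussian
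entries on and above the diagonal, $\E|Z_{ij}|^2=\sigma^2$ for $i<j$, and
$\E Z_{ii}^2=2\sigma^2/\beta$. We put $\kappa_{ij}=(\lambda_i-\lambda_j)^{-2}$.
\item IID Model. The signal is $M=U\diag(\lambda)V^*$, with singular values
$\lambda_1\ge\dots\ge\lambda_n\ge0$. The entries of $Z$ are independent centered Gaussians
with $\E|Z_{ij}|^2=\sigma^2$. We put
\[
\kappa_{ij}=\tfrac12(\lambda_i-\lambda_j)^{-2}+\tfrac12(\lambda_i+\lambda_j)^{-2}
\le(\lambda_i-\lambda_j)^{-2}.
\]
\item Angle Risk and First-Order Value. For $1\le k,l\le n$, let $\Theta_{k,l}$ be the
principal angles between the spans of $U_{1:k}$ and $\tilde U_{1:l}$. Define
\[
R_{k,l}=\E\|\sin\Theta_{k,l}\|^2=\min(k,l)-\E\|U_{1:k}^*\tilde U_{1:l}\|^2,
\qquad
F_{k,l}=\sigma^2\sum_{\substack{i\le\min(k,l)\\ j>\max(k,l)}}\kappa_{ij}.
\]
We set $\kappa_{ij}=\infty$ if $\lambda_i=\lambda_j$, and $0\cdot\infty=0$.
\end{itemize}
By Jensen's inequality, $R_{k,k}\le F_{k,k}$ implies \eqref{eq:yin}.

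\section{Principal Angles under Random Noise}\label{sec:background}
The theorems of \citet{davis1970} and \citet{wedin1972} allow arbitrary perturbations and
use a single gap. Averaging a first-order expansion over the noise, as in \eqref{eq:yin},
is the method of \citet{stewart1990}. Rigorous improvements on the classical bounds are
known for low-rank signals \citep{vu2011,orourke2018,orourke2024,liu2026} and under
relative gap conditions \citep{jirak2020}. \citet{wahl2021} proved lower bounds for
arbitrary subspace estimators in terms of the same inverse squared gaps. One exact limit
hints at our result. For a rank-one Hermitian signal of size $\theta>1$ and $\sigma^2=1/n$,
the squared sine tends to $\theta^{-2}$ \citep{benaych2011}, which is its first-order
value.

The closest work is that of \citet[Theorem~2.2]{mangoubi2022}, who also treat the noise as
a matrix Brownian motion. They bound the expected rotation by an unspecified constant times
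a weighted sum of inverse squared gaps. They assume that each of the top $k$ gaps is at
least a multiple of $\sigma\sqrt n$, so that these gaps stay open along the motion.
\citet{mangoubi2023} use complex noise to obtain low-rank approximation bounds under an
assumption on the $k$-th gap alone. We make no gap assumption and keep track of the
constant.

Two of our tools have known sources. Lemma~\ref{lem:flow} is the one-particle case of the
eigenvector moment flow of \citet{bourgade2017}, which rests on the equations of
\citet{dyson1962} and \citet{bru1989}; see also \citet{allez2014}. In the Hermitian model,
Lemma~\ref{lem:order} is an infinitesimal form of the gap comparison lemma of
\citet{mangoubi2023}. The new ingredient is the drift inequality of Lemma~\ref{lem:drift}.

\section{The Noise as a Flow: Turning an Approximation into a Bound}\label{sec:main}
In the proofs we assume that the $\lambda_i$ are distinct. The general case follows by
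perturbing $\lambda$ with $U$ and $V$ fixed, because the law of $\tilde M$ is continuous in
total variation.

Let $B_t$ be the matrix Brownian motion that has the law of $Z$ at time $T=\sigma^2$, and
let $X_t=M+B_t$. To treat both models together, set
\[
G_t=X_t,\quad v(x)=1\quad\text{(Hermitian)},\qquad\qquad
G_t=X_tX_t^*,\quad v(x)=2x\quad\text{(IID)}.
\]
Let $x_1(t)\ge\dots\ge x_n(t)$ be the eigenvalues of $G_t$, and put
\[
\kappa(x,y)=\frac{v(x)+v(y)}{2(x-y)^2},\qquad \kappa_{ij}(t)=\kappa(x_i(t),x_j(t)).
\]
At $t=0$ these are the weights defined above. Given $k$ and $l$, define $w(t)$ and $Q_t$ by
\begin{equation}\label{eq:w}
\dot w_i=\sum_{j\ne i}\kappa_{ij}(t)(w_j-w_i),\quad w(0)=\mathbf 1_k,
\qquad\quad Q_t=\sum_{i\le l<j}\kappa_{ij}(t)(w_i-w_j).
\end{equation}
Thus $Q_t=-\frac{d}{dt}\sum_{i\le l}w_i$ is the rate at which mass leaves the first $l$
coordinates. Note that $F_{k,l}=TQ_0$: the first-order approximation freezes this rate at
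its initial value.

\begin{lemma}\label{lem:flow}
Almost surely the $x_i$ never meet, and for independent standard Brownian motions $W_i$,
\begin{equation}\label{eq:x}
dx_i=\sqrt{2v(x_i)/\beta}\,dW_i+\Big(\frac{v'}2+\sum_{j\ne i}\frac{v(x_i)}{x_i-x_j}\Big)dt.
\end{equation}
Moreover $\E w_j(T)=\E\|U_{1:k}^*\tilde u_j\|^2$, where $\tilde u_j$ is column $j$ of
$\tilde U$. Consequently
\begin{equation}\label{eq:risk}
R_{k,l}=\E\int_0^TQ_t\,dt.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:order}
For $i<j<m$ we have $\kappa_{im}(t)\le\min(\kappa_{ij}(t),\kappa_{jm}(t))$. At all times
$1\ge w_1\ge\dots\ge w_n\ge0$. In particular $Q_t\ge0$, and $R_{k,l}$ is nondecreasing in
$\sigma$.
\end{lemma}

The next lemma reduces the problem to pairs of eigenvalues. For each pair $i<j$, let
$\vartheta=0$ in the Hermitian model and $\vartheta=(x_i-x_j)^2/(x_i+x_j)^2\in[0,1]$ in the
IID model. Define
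\[
\mu=\begin{cases}2,&\beta=2,\\ 8-4\vartheta,&\beta=1,\end{cases}
\qquad \nu=\frac{8-6\vartheta}{\beta},\qquad
\mathcal A_\vartheta\varphi(s)=\varphi'+2\varphi-\mu s\varphi'-\nu s^2\varphi''.
\]
The \emph{drift} of a process is the coefficient of $dt$ in its It\^o differential.

\begin{lemma}[drift inequality]\label{lem:drift}
\leavevmode
\begin{enumerate}
\item The drift of $Q_t$ equals $\sum_{i\le l<j}(\mu-2)\kappa_{ij}(t)^2(w_i-w_j)$.
\item Let $\varphi\in C^2[0,\infty)$ be concave and nonnegative, with $\varphi(0)=0$. Fix
$T'\ge T$ and put $s_{ij}=(T'-t)\kappa_{ij}(t)$. On $[0,T]$ the nonnegative process
\[
Y_t=\sum_{i\le l<j}\varphi(s_{ij})(w_i-w_j)
\]
has drift at most
\[
-\sum_{i\le l<j}\kappa_{ij}(t)(w_i-w_j)
\Big[\mathcal A_\vartheta\varphi(s_{ij})
+(j-i-1)\big(\varphi(s_{ij})-s_{ij}\varphi'(s_{ij})\big)\Big].
\]
\end{enumerate}
\end{lemma}
Concavity gives $\varphi-s\varphi'\ge0$, so every eigenvalue between $x_i$ and $x_j$
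improves the bound.

\subsection{Complex Noise: the Constant Is One}
\begin{theorem}\label{thm:complex}
In both complex models, for all $n$, $M$, $\sigma$, $k$ and $l$,
\[
R_{k,l}\le F_{k,l}.
\]
Moreover, $R_{k,l}$ is a concave function of $\sigma^2$.
\end{theorem}
\begin{proof}
Here $\mu=2$, so $Q_t$ is a local martingale by Lemma~\ref{lem:drift}. It is nonnegative by
Lemma~\ref{lem:order}, and is therefore a supermartingale. Hence $\E Q_t$ is nonincreasing
and at most $Q_0$. Both claims follow from \eqref{eq:risk}.
\end{proof}

\subsection{Real Noise: a Small Excess}
For real noise $Q_t$ has positive drift, which is large when two eigenvalues are close. We
damp the contribution of such pairs with a bounded function $\varphi$.

\begin{theorem}\label{thm:real}
In both real models, for all $n$, $M$, $\sigma$, $k$ and $l$:
\begin{enumerate}
\item $R_{k,l}\le cF_{k,l}$, where $c=1.35$ in the Hermitian model and $c=2$ in the IID
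model.
\item $R_{k,l}\le F_{k,l}+110\,\big(1+\log(1+F_{k,l})\big)^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $R$ and $F$ for $R_{k,l}$ and $F_{k,l}$. Part 1 uses the following functions.
\begin{lemma}\label{lem:phi}
Let $\beta=1$. There is a concave $\varphi\in C^2[0,\infty)$ with
$0\le\varphi(s)\le1.35s$ and $\mathcal A_0\varphi\ge1$. There is another with
$0\le\varphi(s)\le2s$ and $\mathcal A_\vartheta\varphi\ge1$ for all $\vartheta\in[0,1]$.
\end{lemma}
Apply Lemma~\ref{lem:drift} with $T'=T$ and the appropriate function. Then
$Y_t+\int_0^tQ$ is a nonnegative local supermartingale, so $R\le Y_0\le cTQ_0=cF$.

For part 2, let $N=\lfloor F\rfloor+1$, $T'=(1+1/N)T$ and $\varphi(s)=s/(1+s)$. Then
\[
\varphi'=(1-\varphi)^2,\qquad s\varphi'=\varphi(1-\varphi),\qquad
\varphi-s\varphi'=\varphi^2 .
\]
Consider a pair with $j-i=h$. Since $\mu\le8$ and $\varphi''\le0$, the square bracket in
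Lemma~\ref{lem:drift} is at least $1-e_h(s_{ij})$, where
$e_h=8\varphi(1-\varphi)-h\varphi^2$. This deficit satisfies two bounds:
\[
e_h\le8\varphi-h\varphi^2\le\frac{16}h,\qquad\quad
s\,e_h=\varphi^2(8-hs)\le s^2(8-hs)_+\le\frac{76}{h^2}.
\]
Use the first when $h>N$ and the second when $h\le N$. At most $h$ pairs $i\le l<j$ have
$j-i=h$, and $0\le w_i-w_j\le1$. The drift of $Y_t$ is therefore at most
\[
-Q_t+\frac{16}NQ_t+\frac{76(1+\log N)}{T'-t}.
\]
Integrate over $[0,T]$, localize, and use $Y_t\ge0$ and $Y_0\le T'Q_0$. This gives
\[
R\le\Big(1+\frac1N\Big)F+\frac{16}NR+76(1+\log N)\log(N+1).
\]
Part 1 gives $R\le2F$. As $F\le N\le1+F$, we conclude that
$R\le F+33+76(1+\log(1+F))^2$.
\end{proof}

\subsection{Lower Bounds: the Difference Between the Two Fields}
The drift formula also bounds the risk from below while the gap stays open.

\begin{theorem}\label{thm:lower}
Suppose $\delta=\lambda_k-\lambda_{k+1}>0$, and let
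$\epsilon=8\,\mathbb P(\|Z\|_2\ge\delta/4)$. In both models,
\[
R_{k,k}\ge(1-\epsilon)F_{k,k}\quad(\beta=2),\qquad\quad
R_{k,k}\ge(1-\epsilon)\Big(1+\frac49\sigma^2\kappa_{1n}\Big)F_{k,k}\quad(\beta=1).
\]
\end{theorem}
\begin{proof}
We may assume $\epsilon<1$. Let $\zeta$ be the first time that an eigenvalue of $X_t$ (a
singular value, in the IID model) has moved by $\delta/4$. Weyl's inequality and L\'evy's
maximal inequality give $\mathbb P(\zeta\le T)\le\epsilon/4$. For $t\le\zeta$ and
$i\le k<j$, the ratio $\kappa_{ij}(t)/\kappa_{ij}(0)$ lies in $[4/9,4]$. In particular
$Q_t\le4Q_0$.

Put $\gamma=0$ if $\beta=2$ and $\gamma=\frac89\kappa_{1n}(0)$ if $\beta=1$. In the real
case $\mu-2\ge2$, and $\kappa_{1n}(0)$ is the smallest initial weight. So in both cases the
drift of $Q_t$ is at least $\gamma Q_t$ before $\zeta$. For $g(t)=\E[Q_t;\,t<\zeta]$ and
$t\le T$, it follows that
\[
g(t)\ge\E Q_{t\wedge\zeta}-\epsilon Q_0\ge(1-\epsilon)Q_0+\gamma\int_0^tg.
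\]
Hence $\E Q_t\ge g(t)\ge(1-\epsilon)(1+\gamma t)Q_0$. Now apply \eqref{eq:risk}.
\end{proof}

For fixed $M$, the number $\epsilon$ is exponentially small in $\sigma^{-2}$. It is also
exponentially small in $n$ whenever $\delta\ge12\sigma\sqrt n$, by Gaussian concentration
and $\E\|Z\|_2=(2+o(1))\sigma\sqrt n$. For complex noise, then,
Theorem~\ref{thm:complex} is optimal and $R_{k,k}$ equals $F_{k,k}$ to all orders in
$\sigma$. For real noise the excess in Theorem~\ref{thm:real} cannot be removed.

\begin{corollary}\label{cor:false}
In both real models:
\begin{enumerate}
\item There are a constant $c_0>0$ and signals with $F_{k,k}$ arbitrarily large for which
$(\E\|\sin\Theta_{k,k}\|)^2\ge F_{k,k}+c_0$ and \eqref{eq:yin} fails.
\item Part 1 of Theorem~\ref{thm:real} is false with $c=1.24$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $M$ be an orthogonal projection of rank $k=n/2$, and let $\sigma^2=1/(144n)$. In both
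models $F_{k,k}=\sigma^2n^2/4$, which is the square of the right side of \eqref{eq:yin}.
Theorem~\ref{thm:lower} gives
\[
R_{k,k}\ge F_{k,k}+\frac1{9\cdot144^2}-o(1).
\]
It remains to show that $f(Z)=\|\sin\Theta_{k,k}\|$ has variance $o(1)$. On the convex set
$\|Z\|_2\le1/4$, the $k$-th gap of $\tilde M$ is at least $1/2$. By the $\sin\Theta$
theorem, $f$ is Lipschitz there in the Frobenius norm, with an absolute constant. Extend it
to a Lipschitz function with values in $[0,\sqrt n]$. The extension has variance
$O(\sigma^2)$ by the Gaussian Poincar\'e inequality, and it differs from $f$ with
exponentially small probability. This proves part 1.

For part 2, take the Hermitian model with $n=2$ and $M=\diag(4\sigma,0)$, so that
$F_{1,1}=1/16$. Then $\sin^2\Theta=(1-\cos\psi)/2$, where $\psi$ is the polar angle of
$(\tilde M_{11}-\tilde M_{22},2\tilde M_{12})/(2\sigma)\sim N((2,0),I)$. In polar
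coordinates, with $I_1$ the modified Bessel function,
\[
\E\cos\psi=e^{-2}\int_0^\infty re^{-r^2/2}I_1(2r)\,dr
=\sqrt{\pi/2}\;{}_1F_1(\tfrac12;2;-2)=0.8443\ldots
\]
Thus $R_{1,1}/F_{1,1}=1.245\ldots$ In the IID model, take $M=M_0+bI$ with $M_0$ diagonal,
and let $b\to\infty$. The left singular vectors converge to the eigenvectors of
$M_0+(Z+Z^T)/2$. Both $R_{1,1}$ and $F_{1,1}$ converge to their Hermitian values at
variance $\sigma^2/2$, so the same ratio is approached.
\end{proof}

\section{Consequences for Vector Embeddings}\label{sec:pip}
In this section $c=1$ for complex noise, and $c$ is the constant of
Theorem~\ref{thm:real} for real noise.

\subsection{A Bias-Variance Bound without Linearization}
Since $k$ and $l$ may differ, our inequalities extend to weighted subspaces with no loss.

\begin{corollary}\label{cor:weights}
For nonincreasing vectors $a,b\in\mathbb R^n$, let $A=U\diag(a)U^*$ and
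$\tilde B=\tilde U\diag(b)\tilde U^*$. Then
\[
\E\|A-\tilde B\|^2\le\|a-b\|^2+2c\sigma^2\sum_{i<j}\kappa_{ij}(a_i-a_j)(b_i-b_j).
\]
\end{corollary}
\begin{proof}
The left side is $\|a-b\|^2+2(a\cdot b-\E\tr A\tilde B)$. The forms
$a\cdot b-\E\tr A\tilde B$ and $\sigma^2\sum_{i<j}\kappa_{ij}(a_i-a_j)(b_i-b_j)$ are
bilinear and vanish when either vector is constant. At $(\mathbf 1_k,\mathbf 1_l)$ they
equal $R_{k,l}$ and $F_{k,l}$. Every nonincreasing vector is a constant plus a nonnegative
combination of the $\mathbf 1_k$.
\end{proof}

The case $a=b$ removes the gap assumption from \citet[Theorem~2.2]{mangoubi2022} and makes
the constant explicit. The case $a\ne b$ is the one needed for embeddings. Let $M$ have
rank $d$, and be positive semidefinite in the Hermitian model. For an exponent
$\alpha\in[0,1]$, the oracle and trained embeddings are
\[
E=U_{1:d}\diag(\lambda_1^\alpha,\dots,\lambda_d^\alpha),\qquad
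\hat E=\tilde U_{1:k}\diag(|\tilde\lambda_1|^\alpha,\dots,|\tilde\lambda_k|^\alpha),
\]
and their PIP loss is $\|EE^*-\hat E\hat E^*\|$.

\begin{theorem}\label{thm:pip}
Let $k\le d$. Put $a_i=\lambda_i^{2\alpha}$ for $i\le d$ and $b_i=a_i$ for $i\le k$, with
all other entries zero. Then
\begin{align*}
\sqrt{\E\|EE^*-\hat E\hat E^*\|^2}\le{}&
\sqrt{\sum_{i=k+1}^d\lambda_i^{4\alpha}
+2c\sigma^2\sum_{i<j}\kappa_{ij}(a_i-a_j)(b_i-b_j)}\\
&+\sqrt{\E\sum_{i\le k}\big(\lambda_i^{2\alpha}-|\tilde\lambda_i|^{2\alpha}\big)^2}.
\end{align*}
For $0<\alpha\le1/2$, the last expectation is at most
$\E\|Z\|_2^2\sum_{i\le k}\lambda_i^{4\alpha-2}$. For $\alpha=0$,
\begin{equation}\label{eq:zero}
\E\|EE^*-\hat E\hat E^*\|^2\le d-k+2c\sigma^2(n-d)\sum_{i\le k}\lambda_i^{-2}.
\end{equation}
\end{theorem}
\begin{proof}
Insert $\tilde U\diag(b)\tilde U^*$ between the two PIP matrices, and apply the triangle
inequality and Corollary~\ref{cor:weights}. The second claim follows from Weyl's inequality
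and $|r^{2\alpha}-1|\le|r-1|$ for $r\ge0$. When $\alpha=0$, the last expectation vanishes,
$a=\mathbf 1_d$ and $b=\mathbf 1_k$.
\end{proof}

The right side is finite for every spectrum, even if $\lambda_k=\lambda_{k+1}$. With $c=1$,
inequality \eqref{eq:zero} gives the bound stated in part 1 of
\citet[Theorem~3]{yin2018}.

\subsection{A Single Sweet Dimensionality: $\alpha=0$}
A trade-off in an upper bound does not determine the shape of the loss itself. At exponent
zero, Lemma~\ref{lem:order} does.

\begin{corollary}\label{cor:convex}
For $\alpha=0$, the function $L(k)=\E\|EE^*-\hat E\hat E^*\|^2$ is convex on
$\{0,\dots,n\}$, so its minimizers form an interval. Each $L(k)$ is nondecreasing in
$\sigma$.
\end{corollary}
\begin{proof}
Both properties pass to limits, so we may separate the $\lambda_i$ while keeping
$E=U_{1:d}$. Start \eqref{eq:w} from $\mathbf 1_d$. By Lemma~\ref{lem:flow},
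$L(k)-L(k-1)=1-2\E w_k(T)$, which is nondecreasing in $k$ by Lemma~\ref{lem:order}. Also
$L(0)=d$, and $L(k)=|d-k|+2R_{d,k}$ for $k\ge1$.
\end{proof}

\subsection{Two Hypotheses That Cannot Be Dropped}
\begin{itemize}
\item Noise Distribution. Independence and equal variances do not give \eqref{eq:yin} with
any constant. Let the $Z_{ij}$ be independent, equal to $\pm1$ with probability $1/(2n)$
each, and zero otherwise. Let $M=\diag(\theta+\frac1{3\theta},\theta,0,\dots,0)$ with
$\theta=n^{1/4}$. With probability tending to $e^{-2}(1-e^{-1})$, the first row and column
of $Z$ vanish, $Z_{22}=0$, and the second row is nonzero. Then $\tilde M$ is block
diagonal, and its second block has operator norm at least
$\sqrt{\theta^2+1}>\theta+\frac1{3\theta}$. So $\sin\Theta_{1,1}=1$ on this event, while
the right side of \eqref{eq:yin} is at most $\sqrt{10}\,n^{-1/4}$.

\item Ordering. For indefinite signals in the Hermitian model, the eigenvalues cannot be
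ordered by absolute value. Fix $\theta>2$, let $\sigma^2=1/n$, and take
$M=\diag(\theta+\frac1\theta,-\theta,-\frac\theta2,\dots,-\frac\theta2)$. As $n\to\infty$,
a spike $\rho$ with $|\rho|>1$ in a finite-rank signal produces an outlier at $\rho+1/\rho$
with squared overlap $1-\rho^{-2}$ \citep{benaych2011}. Apply this to
$M+\frac\theta2I$. The top eigenvalue of $\tilde M$ has limit below
$\theta+\frac5{3\theta}$, and the bottom one has limit $-\theta-\frac2\theta$. The leading
singular vector therefore follows the second coordinate, and its squared sine with the
first is at least $1-4/\theta^2$ in the limit. The right side of \eqref{eq:yin} has limit
at most $2/\theta$.
\end{itemize}

\section{Conclusion}
The first-order formula behind the PIP analysis is an upper bound with constant one under
complex Gaussian noise, however small the gaps are. Under real Gaussian noise it can be
exceeded, but only by a small factor and by a lower-order additive term. We have not
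determined the best real constant, which lies in $[1.24,1.35]$ for symmetric noise and in
$[1.24,2]$ for IID noise. We also do not know whether the additive term in
Theorem~\ref{thm:real} can be replaced by an absolute constant. Rectangular matrices and
light-tailed non-Gaussian noise are not treated here.

\section{Appendix}
Throughout the appendix, $\kappa_{ij}$ stands for $\kappa_{ij}(t)$.

\subsection{Proof of Lemma \ref{lem:flow}}
\begin{proof}
The eigenvalues of Hermitian Brownian motions and of Wishart processes, real or complex,
never collide if they start distinct \citep{bru1989,graczyk2013,bourgade2017}. So $x_i$ and
the eigenprojection $P_i$ of $G_t$ are smooth functions of $X_t$ along the path.

Let $dH$ be the martingale part of $dG_t$, written in the current eigenbasis. In the IID
model $dG_t$ has drift $nI$, and
$dH_{ij}=\sqrt{x_j}\,dB'_{ij}+\sqrt{x_i}\,\overline{dB'_{ji}}$, where $dB'$ is $dB$ in the
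singular bases of $X_t$. In both models the entries $dH_{ij}$ with $i\le j$ are mutually
orthogonal, and
\[
(dH_{ii})^2=\frac{2v(x_i)}\beta\,dt,\qquad
|dH_{ij}|^2=\frac{v(x_i)+v(x_j)}2\,dt\quad(i\ne j).
\]
It\^o's formula and the second-order expansions of a simple eigenvalue and its projection
give
\[
dx_i=dH_{ii}+\frac{nv'}2\,dt+\sum_{j\ne i}\frac{|dH_{ij}|^2}{x_i-x_j},\qquad
dP_i=dN_i+\sum_{j\ne i}\frac{|dH_{ij}|^2}{(x_i-x_j)^2}(P_j-P_i).
\]
The first equation is \eqref{eq:x}, because
$\frac12(v(x_i)+v(x_j))=v(x_i)-\frac{v'}2(x_i-x_j)$. In the second, the local martingale
$N_i$ involves only off-diagonal entries of $dH$, so it is orthogonal to $W$.

Away from collisions the drift in \eqref{eq:x} is locally Lipschitz. Each diffusion
coefficient is $\frac12$-H\"older and depends only on its own coordinate. The
Yamada--Watanabe theorem gives a unique strong solution under these conditions
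\citep{graczyk2013}. Hence $x$ is adapted to $W$.

Let $\Phi_t$ be the fundamental matrix of \eqref{eq:w}, so that $w(t)=\Phi_t\mathbf 1_k$.
It is a stochastic matrix adapted to $W$. Put $\xi_i=\tr(U_{1:k}U_{1:k}^*P_i)$. By the
equation for $P_i$, the process $J_t=\Phi_t^{-1}\xi(t)-\mathbf 1_k$ is a local martingale
that starts at zero and is orthogonal to $W$.

Let $\tau_m$ be the minimum of $T$ and the first time some $\kappa_{ij}\ge m$. Then $J$ is
bounded up to $\tau_m$. By martingale representation, each entry of $\Phi_{\tau_m}$ is a
constant plus a stochastic integral against $W$. Therefore
\[
\E[\xi(\tau_m)-w(\tau_m)]=\E[\Phi_{\tau_m}J_{\tau_m}]=0.
\]
Bounded convergence gives $\E\xi(T)=\E w(T)$. Finally,
$R_{k,l}=\E\sum_{j\le l}(w_j(0)-w_j(T))$, which is \eqref{eq:risk}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:order}}
\begin{proof}
The function $\kappa(x,y)$ decreases as $x$ moves away from $y$ in either direction. This
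is clear in the Hermitian model. In the IID model it follows from
$\partial_x\kappa=-(x+3y)/(x-y)^3$. This proves the first claim.

Let $y_i=w_i-w_{i+1}$. From \eqref{eq:w},
\[
\dot y_i=\sum_{m<i}(\kappa_{mi}-\kappa_{m,i+1})(w_m-w_i)
+\sum_{m>i+1}(\kappa_{i+1,m}-\kappa_{im})(w_{i+1}-w_m)-C_iy_i,
\]
where $C_i=2\kappa_{i,i+1}+\sum_{m<i}\kappa_{m,i+1}+\sum_{m>i+1}\kappa_{im}$. The
differences of $w$ in the two sums are sums of other $y_j$, and their coefficients are
nonnegative. So $y$ solves a linear system with continuous coefficients and nonnegative
off-diagonal entries. Such a system preserves nonnegativity. The bounds $0\le w_i\le1$ hold
because $\Phi_t$ is stochastic. Monotonicity in $\sigma$ follows from \eqref{eq:risk}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:drift}}
\begin{proof}
Fix $t$ and write $\phi(p)=\varphi((T'-t)p)$. The path $w$ is differentiable and the $W_i$
are independent. So the drift of each summand of $Y_t$ splits into a part involving only
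its own pair, and one further part for each third index.

\emph{Pair terms.} The part of the generator of \eqref{eq:x} involving only $x=x_i$ and
$y=x_j$ is
\[
\mathcal L=\frac{v(x)\partial_x^2+v(y)\partial_y^2}\beta+\frac{v'}2(\partial_x+\partial_y)
+\frac{v(x)\partial_x-v(y)\partial_y}{x-y}.
\]
In the IID model, with $g=x-y$,
\[
\kappa_x,\ \kappa_y=g^{-2}\mp2(x+y)g^{-3},\qquad
\kappa_{xx},\ \kappa_{yy}=6(x+y)g^{-4}\mp4g^{-3},\qquad g^{-2}=\vartheta\kappa^2.
\]
The three terms of $\mathcal L\kappa$ are therefore $(12-8\vartheta)\kappa^2/\beta$,
$2\vartheta\kappa^2$ and $(2\vartheta-4)\kappa^2$. Also
$v(x)\kappa_x^2+v(y)\kappa_y^2=(8-6\vartheta)\kappa^3$. In the Hermitian model, where
$\kappa=g^{-2}$, these four values hold with $\vartheta=0$. In both models,
\[
\mathcal L\phi(\kappa)=\mu\kappa^2\phi'(\kappa)+\nu\kappa^3\phi''(\kappa).
\]
The pair contributes $-2\kappa_{ij}(w_i-w_j)$ to $\dot w_i-\dot w_j$, and the explicit time
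derivative of $\varphi(s_{ij})$ is $-\kappa_{ij}\varphi'(s_{ij})$. So the pair term is
exactly $-\kappa_{ij}(w_i-w_j)\mathcal A_\vartheta\varphi(s_{ij})$.

\emph{An identity.} For distinct $x,y,z$, put $p=\kappa(x,y)$, $q=\kappa(x,z)$ and
$r=\kappa(y,z)$. Then
\begin{equation}\label{eq:three}
\frac{v(x)}{x-z}\,\partial_x\kappa(x,y)+\frac{v(y)}{y-z}\,\partial_y\kappa(x,y)=pq+pr-qr.
\end{equation}
Indeed, both sides are rational in $z$, vanish at infinity, and have poles only at $x$ and
$y$. Near $z=x$, the product $pr$ is bounded and
$q(p-r)=v(x)\partial_x\kappa(x,y)/(x-z)+O(1)$. The principal parts thus agree at $x$, and
by symmetry at $y$.

\emph{Triple terms.} A triple of indices contributes only if it meets both $\{1,\dots,l\}$
and its complement. Let $o$ be the index that is alone on its side, and let $i,j$ be the
other two. Put
\[
p=\kappa_{oi},\quad q=\kappa_{oj},\quad r=\kappa_{ij},\qquad
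\Delta_i=|w_o-w_i|,\quad\Delta_j=|w_o-w_j|.
\]
The summands of $Y_t$ in this triple are $\phi(p)\Delta_i$ and $\phi(q)\Delta_j$. By
Lemma~\ref{lem:order}, the differences $w_o-w_i$ and $w_o-w_j$ have a common fixed sign. By
\eqref{eq:w}, the index $j$ contributes $-q\Delta_j-r(\Delta_i-\Delta_j)$ to
$\dot\Delta_i$. Likewise $i$ contributes $-p\Delta_i-r(\Delta_j-\Delta_i)$ to
$\dot\Delta_j$. The contribution of $j$ to the drift of $p$ is \eqref{eq:three}.

The total for the triple is therefore $\Gamma_i\Delta_i+\Gamma_j\Delta_j$, where
\[
\Gamma_i=\phi'(p)(pq+pr-qr)-r\phi(p)+(r-p)\phi(q),
\]
and $\Gamma_j$ is obtained by exchanging $p$ and $q$. Let
$D(z)=\phi(p)+\phi'(p)(z-p)-\phi(z)$ be the height of the tangent at $p$ above the graph of
$\phi$. Using $\phi(0)=0$, we can rewrite the coefficient as
\[
\Gamma_i=(p-r)D(q)-pD(0).
\]
By concavity, $D$ is nonnegative, and it is nonincreasing on $[0,p]$. There are two cases,
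both settled by the first claim of Lemma~\ref{lem:order}.
\begin{itemize}
\item If $j$ lies between $o$ and $i$, then $r\ge p$. Hence $\Gamma_i\le-pD(0)$.
\item If $i$ lies between $o$ and $j$, then $q\le p$. Hence
$\Gamma_i\le p(D(q)-D(0))\le0$.
\end{itemize}
The same argument applies to $\Gamma_j$. For a fixed pair $\{o,i\}$, the first case occurs
once for each of the $|o-i|-1$ indices between them. Since
$D(0)=\varphi(s_{oi})-s_{oi}\varphi'(s_{oi})$, this proves part 2.

For part 1, repeat the computation with the time-independent function $\phi(p)=p$. Then
$D\equiv0$, so every triple term vanishes. The pair term is
$(\mu-2)\kappa_{ij}^2(w_i-w_j)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:phi}}
\begin{proof}
\emph{The first function.} We join a linear function to an exact solution of
$\mathcal A_0\varphi=1$. In the variable $z=1/(8s)$,
\[
\mathcal A_0=-8\Big((z\partial_z)^2+z^2\partial_z-\frac14\Big).
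\]
Comparing power series coefficients shows that $\mathcal A_0$ annihilates
$\eta(z)=z^{1/2}\,{}_1F_1(\frac12;2;-z)$. So for any $\gamma>0$, the function
$\chi(s)=\frac12-\gamma\eta(z)$ satisfies $\mathcal A_0\chi=1$. Its derivative
$\chi'(s)=8\gamma z^2\eta'(z)$ vanishes at $z=0$. Termwise differentiation and Kummer's
transformation give
\[
\frac{d}{dz}\big[\chi'(s)\big]=6\gamma z^{1/2}\,{}_1F_1(\tfrac52;2;-z)
=6\gamma z^{1/2}e^{-z}\,{}_1F_1(-\tfrac12;2;z).
\]
The last factor is $1-\sum_{j\ge1}t_j$, with positive terms satisfying
\[
t_1=\frac z4,\qquad t_2=\frac{z^2}{48},\qquad
\frac{t_{j+1}}{t_j}=\frac{(j-\frac12)z}{(j+1)(j+2)}\le\frac z8.
\]
It is decreasing and has a unique positive zero $z_0$. At $z=2.9$ we have
$\sum_jt_j\le0.725+0.17521/0.6375<1$, so $z_0>2.9$.

Let $s_0=1/(8z_0)$ and $c_1=1/(1-6s_0)$, so that $c_1<11.6/8.6<1.35$. On $[s_0,\infty)$ the
function $\chi$ is increasing and concave, and $\chi''(s_0)=0$. Choose $\gamma$ so that
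$\chi'(s_0)=c_1$. The equation $\mathcal A_0\chi=1$ at $s_0$ then gives
$\chi(s_0)=c_1s_0$. Define
\[
\varphi(s)=c_1s\quad(s\le s_0),\qquad\varphi(s)=\chi(s)\quad(s\ge s_0).
\]
This function is $C^2$, increasing and concave, with $0\le\varphi(s)\le c_1s$. On $[0,s_0]$
we have $\mathcal A_0\varphi=c_1(1-6s)\ge1$, as required.

\emph{The second function.} Take $\varphi(s)=2s(1-e^{-z})$, now with $z=1/(3s)$. Then
$\varphi'=2-2(1+z)e^{-z}$ and $s\varphi''=-2z^2e^{-z}\le0$. Since $\mathcal A_\vartheta$ is
affine in $\vartheta$, it suffices to check the two endpoints:
\begin{align*}
3ze^z(\mathcal A_0\varphi-1)&=(3z-12)e^z+12+10z+10z^2
\ \ge\ z+z^2\Big(7-\frac z2+\frac{z^3}{40}\Big),\\
3ze^z(\mathcal A_1\varphi-1)&=(3z-4)e^z+4+2z-2z^2
\ \ge\ z\Big(1-z+\frac56z^2\Big).
\end{align*}
In each line the omitted Taylor coefficients are positive. Both expressions in large
parentheses are positive for $z\ge0$.
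\end{proof}

\end{document}
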